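# Prioritization Under Uncertain Budgets: The Value of Revising the List

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priority list is drawn up before costs and budgets are known. We ask how much a planner can gain by revising it as costs are observed. We study the prioritized multidimensional knapsack problem of Koç and Morton (2015) with deterministic nonnegative profits and independent activity costs. The budget vector is independent of the costs, takes at most $m$ values, and stays hidden until it is exceeded. For a fixed number of resources and any number of activities, we determine the worst-case ratio of the best adaptive policy to the best list. With one resource, a known rounding argument bounds the ratio by a constant. We prove that it is $\Theta(\log m)$ with two resources and $(1+o(1))m$ with three or more. If $r-1$ revisions are allowed, where $r\le m^{1-\alpha}$ for a fixed $\alpha>0$, the last two ratios become $\Theta(\log m)$ and $(1+o(1))m/r$.

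*Keywords:* priority lists; multidimensional knapsack; uncertain budgets; adaptivity gap

## 1. Introduction

Organizations that fund activities from uncertain budgets often rank the activities and work down the ranking until a resource runs out. Koç and Morton (2015) show how to choose that ranking optimally by stochastic integer programming. One of their two applications is a multidimensional knapsack problem with random costs and random budgets. Their list is chosen once. However, a planner who works down it sees what each activity costs and could reorder the rest.

A small example shows why this can help. There are two resources, and the budget is $(2,0)$ or $(0,2)$ with equal probability. Three activities have unit profit. Activity A consumes $(1,0)$ or $(0,1)$ with equal probability, B consumes $(1,0)$, and C consumes $(0,1)$. The best list has expected profit $3/4$. A planner who starts with A, and then takes whichever of B and C uses the same resource, has expected profit 1.

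We determine how large this ratio can become. We assume deterministic nonnegative profits, independent consumption vectors, and an independent budget vector that is hidden until it is exceeded. All distributions have finite support. Observed costs therefore do not predict other costs or the budget. Table 1 summarizes the answer.

**Table 1. Worst-Case Ratio of the Best Adaptive Policy to the Best Priority List**

| Resources (fixed) | Known budget | At most $m$ budget scenarios | At most $n$ activities |
|---|---|---|---|
| $d=1$ | $O(1)$ | at most 8 | at most 8 |
| $d=2$ | $O(1)$ | $\Theta(\log m)$ | $\Theta(\log n)$ |
| $d\ge3$ | $O(1)$ | $(1+o(1))\,m$ | $\Theta(\log n)$ |

*Notes.* The known-budget column is due to Dean et al. (2005, 2008). The bound of 8 uses the argument of Gupta et al. (2011). The $m$ column allows any number of activities, and the $n$ column allows any number of budget scenarios.

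Dean et al. (2008) call this ratio the adaptivity gap and bound it by 4 for one resource with a known budget. Dean et al. (2005) obtain $O(d)$ for $d$ resources with known budgets. If the costs are known instead, revision has no value. Thus, for fixed $d$, the unbounded entries of Table 1 require both kinds of uncertainty. For a single resource, Barak and Talgam-Cohen (2026) study limited adaptivity with a known budget, and Disser et al. (2017) study deterministic items with an unknown budget. We know of no earlier bounds for several random budgets.

The closest lower bounds concern routing under known budgets. Bansal and Nagarajan (2015) prove an unbounded gap for stochastic orienteering using a binary tree. Alemán Espinosa and Swamy (2024) prove one for orienteering with a separate knapsack and rewards correlated with sizes. We borrow the use of trees from this work. We also borrow the use of a rare, nearly budget-filling outcome to test the current load, which appears with correlated rewards in Gupta et al. (2011) and Alemán Espinosa and Swamy (2024). Our examples have neither travel nor correlated rewards.

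Our upper bounds start from the method of Gupta et al. (2015) and Bansal and Nagarajan (2015), which controls truncated means along one sample path and then thins that path. A direct application does not give bounds in terms of $m$, because an activity that nearly fills a budget can require the load to lie below an arbitrary threshold. Such activities are what separates two resources from three. For two resources we also round a monotone value function, in the spirit of Halman et al. (2009).

The paper proceeds as follows. In §2, we define prioritization with revisions. In §3, we construct the examples that give the lower bounds. In §4, we develop tools for turning a policy into a list. In §§5 and 6, we prove the matching upper bounds for three or more resources and for two resources. We conclude in §7.

## 2. Prioritization with Revisions

We use the following notation, with vector inequalities read componentwise.

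*Indices and sets:*

- $i\in I$: activities, with $|I|=n$
- $k\in\{1,\dots,d\}$: resources
- $\omega\in\Omega$: budget scenarios, with $|\Omega|\le m$ and $m\ge2$

*Data:*

- $a_i\ge0$: profit of activity $i$
- $\mathbf c_i\in\mathbb R^d_+$: finitely supported random consumption of activity $i$
- $\mathbf b^\omega\in\mathbb R^d_+$: budget under scenario $\omega$
- $q^\omega$: probability of scenario $\omega$

The vectors $\mathbf c_i$ and the budget are mutually independent. A *policy* attempts distinct activities $i_1,i_2,\dots$ and observes each consumption after committing to it. The *load* before step $t$ is $\mathbf z_t=\sum_{s<t}\mathbf c_{i_s}$. Step $t$ earns $a_{i_t}$ if $\mathbf z_{t+1}$ is within the budget. The first overrun ends the process, and nothing else is revealed about the budget.

Because loads only grow, we may let a policy continue after an overrun, earning nothing. Its decisions then depend on observed consumptions alone, and its value is $\mathbb E\sum_t f_{i_t}(\mathbf z_t)$, where

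$$
f_i(\mathbf z)=a_i\sum_{\omega\in\Omega}q^\omega\,\mathbb P(\mathbf z+\mathbf c_i\le\mathbf b^\omega). \tag{1}
$$

An *$r$-list policy* holds an ordered list of some of the unattempted activities and always attempts the first one. It may replace the list at most $r-1$ times, at moments of its choosing and using everything observed so far. Let $V_r$ be the best value of such a policy, and let $V_\infty$ be the best value of any policy. Randomization increases neither value, since a policy's random choices can be fixed in advance.

The value $V_1$ is the optimal value of model (14) of Koç and Morton (2015), with one scenario of that model for each joint realization of consumptions and budget. Indeed, their Corollary 1 allows us to assume a total order, and with nonnegative profits the best feasible prefix is the longest one. Our parameter $m$ counts only the budget realizations. We study

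$$
G_d(m,r)=\sup V_\infty/V_r,
$$

where the supremum is over all instances with $d$ resources, at most $m$ budget scenarios, and $V_1>0$.

We use two facts repeatedly. First, $f_i$ is nonincreasing and $f_i(\mathbf 0)\le V_1$. Second, a policy can *simulate* an attempt by drawing a fictitious consumption and proceeding as though the attempt had occurred. Its real load is then at most its simulated load, so its real attempts lose no expected profit. In particular, after any history, the remaining steps of a policy have conditional expected profit at most $V_\infty$. The same reasoning applies to any nonincreasing rewards in place of the $f_i$.

## 3. Two Examples

Both examples encode a game on a forest. We first give two lemmas about the game and then the lower bounds.

Take $J$ complete $\Delta$-ary trees of depth $L$, where $\Delta\ge2$. A node at depth $l$ is written $u=(j;u_1,\dots,u_l)$, where $j\in\{0,\dots,J-1\}$ indexes the tree and $u_s\in\{0,\dots,\Delta-1\}$. The activities are the internal nodes, so $n=J(\Delta^L-1)/(\Delta-1)$. Write $u\preceq v$ if $u$ lies in an earlier tree than $v$, is an ancestor of $v$, or equals $v$. With $N=n+1$, define

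$$
\xi(u)=j\Delta^L+\sum_{s=1}^{l}u_s\Delta^{L-s},\qquad
\eta(u)=j\Delta^L+\sum_{s=1}^{l}(\Delta-1-u_s)\Delta^{L-s},
$$

and let $\mathbf e(u)=(N^{\xi(u)},N^{\eta(u)})$. The next lemma is a form of the standard fact that such orders embed in the plane.

**Lemma 1.** *We have $u\preceq v$ if and only if $\xi(u)\le\xi(v)$ and $\eta(u)\le\eta(v)$. Moreover, let $S$ be a set of at most $n$ nodes, and let $\xi,\eta$ be nonnegative integers. Then $\sum_{u\in S}\mathbf e(u)\le n(N^\xi,N^\eta)$ if and only if $\xi(u)\le\xi$ and $\eta(u)\le\eta$ for all $u\in S$.*

*Proof.* The sums over $s$ are less than $\Delta^L$, which settles the first claim for nodes in different trees. Within a tree, moving to a child decreases neither $\xi$ nor $\eta$ and strictly increases $\xi+\eta$. This settles the claim when one node is an ancestor of the other. Otherwise, let $s$ be the first position at which $u$ and $v$ differ. If $u_s>v_s$, then $\xi(u)>\xi(v)$. If $u_s<v_s$, then $\eta(u)>\eta(v)$. The second claim follows from $|S|\le n<N$. □

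In the game, attempting an internal node $v$ reveals its *outcome*, which is a uniformly random child of $v$. Outcomes are independent. The attempt *scores* if every earlier outcome $u$ satisfies $u\preceq v$.

**Lemma 2.** *Some policy always scores $JL$ times. The expected number of scoring attempts of an $r$-list policy is at most $(J+r-1)\Delta/(\Delta-1)$.*

*Proof.* For the first claim, take the trees in order and follow the outcomes down from each root.

For the second, consider a scoring attempt at $v$ just before its outcome $u$ is revealed. Let $w$ be the first proper descendant of $v$ on the current list. Call the attempt *unlucky* if no such $w$ exists or if $u\not\preceq w$. Given the past, a scoring attempt is unlucky with probability at least $1-1/\Delta$.

Suppose the attempt is unlucky and the next scoring attempt is at $v'$. We claim that $v'$ lies in a later tree or that the list is revised between the two attempts. Suppose neither holds. Because $u\preceq v'$, node $v'$ is a proper descendant of $v$ on the list, so $w$ exists. Either $w=v'$, or $w$ is attempted before $v'$ and its outcome is $\preceq v'$. In both cases $w$ lies on the path from $v$ to $v'$. Since $u$ is the first node after $v$ on that path, $u\preceq w$, a contradiction.

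The tree index never decreases along the scoring attempts. Hence there are at most $(J-1)+(r-1)+1$ unlucky attempts, and the bound follows by taking expectations. □

**Theorem 1.** *For all positive integers $r$ and $L$, there is a two-resource instance with $r(2^L-1)$ activities, $r(2^{L+1}-2)$ budget scenarios, and $V_\infty\ge (L/4)V_r$. Consequently,*

$$
G_2(m,r)\ge\tfrac14\left\lfloor\log_2\frac{m}{2r}\right\rfloor .
$$

*The bound $V_\infty\ge(L/4)V_r$ also holds for an instance with the same number of activities, $r^24^L$ budget scenarios, and two independent, identically distributed budgets.*

*Proof.* Take $\Delta=2$ and $J=r$. Activity $v$ consumes $\mathbf e(u)$, where $u$ is its outcome. Both children of $v$ have the same value of $\xi+\eta$, which we denote by $\sigma_v$.

Let $\Omega$ be a finite set of nonnegative integer pairs that contains $(\xi(u),\eta(u))$ for every nonroot node $u$. Set $M=n|\Omega|$. Scenario $(\xi,\eta)$ has budget $n(N^\xi,N^\eta)$ and probability $M^{-\xi-\eta}/Z$, where $Z$ is the normalizing constant. Set $a_v=ZM^{\sigma_v}$.

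Suppose $v$ is attempted and has outcome $u$. By Lemma 1, its profit averaged over the budget is

$$
\sum M^{\sigma_v-\xi-\eta},
$$

where the sum is over those $(\xi,\eta)\in\Omega$ that are at least $(\xi(u'),\eta(u'))$ for every outcome $u'$ so far, including $u$. The term for $(\xi(u),\eta(u))$ equals 1. It is present exactly when all earlier outcomes are $\preceq u$. Because $u$ cannot itself be an earlier outcome, this happens exactly when the attempt scores. Every other term is at most $1/M$.

The total profit therefore exceeds the number of scoring attempts by an amount between 0 and $n|\Omega|/M=1$. Lemma 2 gives $V_\infty\ge rL$ and $V_r\le2(2r-1)+1<4r$. The smallest admissible $\Omega$ gives the first instance. Taking $\Omega=\{0,\dots,r2^L-1\}^2$ gives the second. □

This example needs a budget scenario for every nonroot node. With a third resource, one scenario per level suffices.

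**Theorem 2.** *For $d\ge3$, we have $G_d(m,r)\ge m/r$.*

*Proof.* Additional resources can be left unused, so let $d=3$. Take $J=1$ and $L=m$, and fix $p\in(0,1)$ and $M>1$. Let $Q$ exceed twice every coordinate of every vector $n\mathbf e(u)$. An activity $v$ at depth $l\in\{0,\dots,m-1\}$ has consumption

$$
\mathbf c_v=
\begin{cases}
\big(\mathbf e(u),\,N^{l+1}\big) & \text{with probability }1-p\quad\text{(a usual draw)},\\[2pt]
\big((Q,Q)-n\mathbf e(v),\,N^{l}\big) & \text{with probability }p\quad\text{(a rare draw)},
\end{cases}
$$

where $u$ is its outcome, drawn independently of the kind of draw. Scenario $\omega\in\{0,\dots,m-1\}$ has budget $(Q,Q,nN^\omega)$ and probability $M^{-\omega}/Z$, where $Z$ is the normalizing constant. Set $a_v=ZM^l/p$.

We evaluate (1) for activity $v$. Under a scenario $\omega<l$, both draws overrun the third resource. The scenarios $\omega>l$ together contribute at most $m/(pM)$. Under scenario $l$, the usual draw overruns the third resource, and the rare draw fits exactly when $\mathbf z\le(n\mathbf e(v),(n-1)N^l)$. Thus

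$$
0\le f_v(\mathbf z)-\mathbf 1\big\{\mathbf z\le\big(n\mathbf e(v),(n-1)N^l\big)\big\}\le\frac{m}{pM}. \tag{2}
$$

Consider the policy that follows the outcomes down from the root and stops at the first rare draw. When it reaches $v$ at depth $l$, its first two loads are at most $n\mathbf e(v)$ by Lemma 1. Its third load is at most $lN^l\le(n-1)N^l$. Hence $V_\infty\ge m(1-p)^m$.

Now consider an $r$-list policy. A rare draw consumes more than $Q/2$ of the first resource, so the indicator in (2) is zero at every later step. Up to the first rare draw, the policy agrees with the $r$-list policy for the game that we obtain by showing it only usual draws. By Lemma 1, the indicator can equal 1 only when that policy scores. Lemma 2 now gives

$$
V_r\le\frac{r\Delta}{\Delta-1}+\frac{nm}{pM}.
$$

Let $M\to\infty$, then $p\to0$, and then $\Delta\to\infty$. □

## 4. From Policies to Priority Lists

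This section adapts the sample-path method cited in §1 to vector loads. For $\theta>0$, let $\varphi_\theta(c)=\min\{1,c/\theta\}$, and let $\varphi_0(c)=\mathbf 1\{c>0\}$. For every $\theta\ge0$ and all nonnegative numbers $c_s$,

$$
\sum_s\varphi_\theta(c_s)<1\quad\Longrightarrow\quad\sum_sc_s\le\theta. \tag{3}
$$

Define $\mu_{ik}(\theta)=\mathbb E\,\varphi_\theta(c_{ik})$. This quantity is at most 1, is nonincreasing in $\theta$, and satisfies $\mu_{ik}(\theta/2)\le2\mu_{ik}(\theta)$.

**Lemma 3.** *Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and suppose that $\sum_tX_t\le\kappa$ always. For $\delta\in(0,1]$, with probability at least $1-\delta$,*

$$
\sum_t\mathbb E[X_t\mid\mathcal F_{t-1}]\le2\kappa+2\ln(1/\delta).
$$

*Proof.* Write $\bar X_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E[e^{-X_t}\mid\mathcal F_{t-1}]\le e^{-\bar X_t/2}$. Hence $\mathbb E\exp\big(\sum_t(\bar X_t/2-X_t)\big)\le1$. The claim follows from Markov's inequality. □

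A *run* is a sequence of attempts of bounded length in which each activity is chosen using the past and each consumption is a fresh draw. Every policy generates a run, and in §6 we also use runs that repeat activities. For a run with loads $\mathbf z_t$, define

$$
\Lambda_k(\theta)=\sum_{t:\,z_{tk}\le\theta}\mu_{i_tk}(\theta).
$$

Among the steps in this sum, all but the last together consume at most $\theta$ of resource $k$. The realized values of $\varphi_\theta$ over these steps therefore sum to at most 2. Taking expectations and applying Lemma 3, we obtain

$$
\mathbb E\Lambda_k(\theta)\le2,\qquad \mathbb P\big(\Lambda_k(\theta)>4+2\ln(1/\delta)\big)\le\delta. \tag{4}
$$

Next, fix a sequence of activities $i_1,\dots,i_T$, possibly with repetitions. The *congestion* of a cap $\boldsymbol\theta\in\mathbb R_+^d$ at step $t$ is

$$
h_t(\boldsymbol\theta)=\big|\{s<t:i_s=i_t\}\big|+\sum_{s<t}\sum_{k=1}^d\mu_{i_sk}(\theta_k).
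$$

**Lemma 4.** *Let $H\ge1$. Suppose that each step $t$ has finitely many weights $w_{tj}\ge0$ and caps $\boldsymbol\theta_{tj}$ such that $h_t(\boldsymbol\theta_{tj})\le H$ and*

$$
f_{i_t}(\mathbf z)\ge\sum_jw_{tj}\mathbf 1\{\mathbf z\le\boldsymbol\theta_{tj}\}\qquad\text{for all }\mathbf z\ge\mathbf 0.
$$

*Then $\sum_{t,j}w_{tj}\le4HV_1$.*

*Proof.* Keep each step independently with probability $1/(2H)$. Form a list from the kept activities in their original order, deleting later copies of any activity. Fix $t$ and $\boldsymbol\theta=\boldsymbol\theta_{tj}$, and condition on step $t$ being kept. The quantity

$$
\sum_{\text{kept }s<t}\Big(\mathbf 1\{i_s=i_t\}+\sum_k\varphi_{\theta_k}(c_{i_sk})\Big)
$$

has expectation at most $1/2$, so it is less than 1 with probability at least $1/2$. In that event, step $t$ is not deleted, and by (3) its load is at most $\boldsymbol\theta$. The random list thus has expected value at least $\sum_{t,j}w_{tj}/(4H)$. □

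For $\varepsilon\in(0,1/2]$, define

$$
\Theta_k=\{0\}\cup\{b_k^\omega:\omega\in\Omega\},\qquad\lambda=4+2\ln\big(d(m+1)/\varepsilon\big).
$$

Call step $t$ of a policy *early* if

$$
\sum_{s\le t:\,z_{sk}\le\theta}\mu_{i_sk}(\theta)\le\lambda\qquad\text{for all }k\text{ and all }\theta\in\Theta_k. \tag{5}
$$

**Lemma 5.** *The steps of a policy that are not early have total expected profit at most $\varepsilon V_\infty$.*

*Proof.* By (4) and a union bound, such a step exists with probability at most $\varepsilon$. The first such step is recognized before its consumption is drawn. From that step on, the conditional expected profit is at most $V_\infty$. □

We give two immediate applications. The first is the rounding argument of Gupta et al. (2011, §2), which needs only that the rewards are nonincreasing in the load. We include it for completeness.

**Proposition 1.** *We have $G_1(m,r)\le8$.*

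*Proof.* Let $D_i$ be the load at which an optimal policy attempts $i$, with $D_i=\infty$ if it never does. By (4), $\sum_i\mathbb P(D_i\le\theta)\mu_{i1}(\theta)\le2$ for every $\theta\ge0$. Draw independent variables $D_i'$, each distributed as $D_i$. Keep each activity with $D_i'<\infty$ independently with probability $1/4$, and list the kept activities by increasing $D_i'$.

Given that $i$ is kept and $D_i'=\theta$, the values $\varphi_\theta(c_{j1})$ of its predecessors have expected sum at most $1/2$. By (3), its load is at most $\theta$ with probability at least $1/2$. With $f_i(\infty)=0$, we obtain $V_1\ge\frac18\sum_i\mathbb Ef_i(D_i)=V_\infty/8$. □

**Proposition 2.** *Every instance satisfies $V_\infty\le\big(1+16d+8d\ln(dn)\big)V_1$.*

*Proof.* By (1), $f_i$ is a sum of terms $w\mathbf 1\{\mathbf z\le\boldsymbol\theta\}$. There is one term for each scenario $\omega$ and each support point $\boldsymbol\gamma\le\mathbf b^\omega$ of $\mathbf c_i$, with $w=a_iq^\omega\mathbb P(\mathbf c_i=\boldsymbol\gamma)$ and $\boldsymbol\theta=\mathbf b^\omega-\boldsymbol\gamma$. The weights of all terms sum to $\sum_if_i(\mathbf 0)\le nV_1$.

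Run an optimal policy, and say that it collects a term of $f_{i_t}$ if $\mathbf z_t\le\boldsymbol\theta$. The expected collected weight is $V_\infty$. A collected term has congestion at most $\sum_k\Lambda_k(\theta_k)$. For each fixed term, (4) shows that this sum exceeds $H=d(4+2\ln(dn))$ with probability at most $1/n$. Collected terms with congestion above $H$ therefore have expected weight at most $V_1$. By Lemma 4, the other collected terms have weight at most $4HV_1$ on every sample path. □

Proposition 2 and Theorem 1 give the $\Theta(\log n)$ entries of Table 1. Proposition 2 also shows that, for fixed $d$, a ratio linear in $m$ requires exponentially many activities.

## 5. Three or More Resources

We now show that Theorem 2 is asymptotically exact, including its leading constant.

**Theorem 3.** *For each $d$, there is a constant $C_d$ such that*

$$
G_d(m,r)\le\frac mr+C_d\left(\sqrt{\frac mr\ln m}+\ln m\right).
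$$

*In particular, for fixed $d\ge3$ and $r=o(m/\ln m)$, we have $G_d(m,r)=(1+o(1))\,m/r$ as $m\to\infty$.*

*Proof.* Fix $\varepsilon\in(0,1/2]$ and run an optimal policy. Call a pair $(t,\omega)$ *live* if step $t$ occurs and $\mathbf z_t\le\mathbf b^\omega$. Let $p_t^\omega$ be the probability that $\mathbf z_{t+1}\le\mathbf b^\omega$, given the history before step $t$. Then

$$
V_\infty=\mathbb E\sum_{\text{live }(t,\omega)}a_{i_t}q^\omega p_t^\omega .
$$

A live pair is a *long shot* if $p_t^\omega\le\varepsilon$ and is *ordinary* otherwise. We bound the two contributions separately.

*Long shots.* A long shot $(t,\omega)$ causes the first overrun of $\mathbf b^\omega$ with conditional probability at least $1-\varepsilon$. Each budget has at most one first overrun. The expected number of steps that belong to a long shot is therefore at most $m/(1-\varepsilon)$. Divide these steps, in order, into batches of $r$, where the last batch may be smaller. The expected number of batches is at most $1+m/(r(1-\varepsilon))$.

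Condition on the history just before the first step of a batch. Another policy can reproduce the continuation by attempting the steps of this batch and simulating all others. This is possible because membership in the batch is known before a step's consumption is drawn. The new policy needs at most $r$ lists, each holding one activity. Hence the batch has conditional expected profit at most $V_r$, and long shots contribute at most

$$
\Big(1+\frac{m}{r(1-\varepsilon)}\Big)V_r. \tag{6}
$$

*Ordinary pairs.* By Lemma 5, we lose at most $\varepsilon V_\infty$ by considering only early steps. For an ordinary pair $(t,\omega)$ with $i_t=i$, define its *class* and its cap by

$$
K(t,\omega)=\Big\{k:\mathbb P\big(c_{ik}>b_k^\omega/2\big)\ge\frac{\varepsilon}{2d}\Big\},\qquad
\theta_k=\begin{cases}z_{tk},&k\in K(t,\omega),\\ b_k^\omega/2,&k\notin K(t,\omega).\end{cases}
$$

With probability at least $p_t^\omega-\varepsilon/2\ge p_t^\omega/2$, a draw of $\mathbf c_i$ satisfies both $\mathbf z_t+\mathbf c_i\le\mathbf b^\omega$ and $c_{ik}\le b_k^\omega/2$ for all $k\notin K(t,\omega)$. Such a draw fits within $\mathbf b^\omega$ from any load $\mathbf z\le\boldsymbol\theta$. The summand for $\omega$ in (1) is thus at least

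$$
\tfrac12a_iq^\omega p_t^\omega\,\mathbf 1\{\mathbf z\le\boldsymbol\theta\}. \tag{7}
$$

Fix a sample path and a class $K$. Let $S_K$ be the subsequence of early steps that belong to an ordinary pair of class $K$. For such a pair $(t,\omega)$, we bound the contribution of each resource $k$ to its congestion within $S_K$.

- If $k\notin K$, every earlier step has $z_{sk}\le b_k^\omega$. By (5), the contribution is at most $2\lambda$.
- If $k\in K$ and $z_{tk}=0$, then (5) with $\theta=0$ bounds the contribution by $\lambda$.
- If $k\in K$ and $z_{tk}>0$, choose consecutive elements $\theta^-<\theta^+$ of $\Theta_k$ with $\theta^-<z_{tk}\le\theta^+$. Earlier steps with $z_{sk}\le\theta^-$ contribute at most $\lambda$, because $\mu_{i_sk}(z_{tk})\le\mu_{i_sk}(\theta^-)$. Any other earlier step $s\in S_K$ has $\theta^-<z_{sk}\le\theta^+$ and belongs to a live pair $(s,\omega')$ of class $K$. Then $b_k^{\omega'}\ge\theta^+$, so $\mu_{i_sk}(\theta^+)\ge\varepsilon/(4d)$. By (5), there are at most $4d\lambda/\varepsilon$ such steps, and each contributes at most 1.

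No activity is repeated, so the congestion is at most $H=5d^2\lambda/\varepsilon$. Apply Lemma 4 to $S_K$ with the terms (7) of class $K$, and sum over the $2^d$ classes. Ordinary pairs at early steps contribute at most $2^{d+3}HV_1$.

*Combining the bounds.* From (6) and $V_1\le V_r$,

$$
(1-\varepsilon)V_\infty\le\Big(1+\frac m{r(1-\varepsilon)}+2^{d+3}H\Big)V_r .
$$

Since $(1-\varepsilon)^{-2}\le1+6\varepsilon$ on $[0,1/2]$, it follows that

$$
V_\infty/V_r\le m/r+6\varepsilon m/r+2+2^{d+4}H.
$$

Choose $\varepsilon=\min\{1/2,\sqrt{r\ln m/m}\}$. Then $\varepsilon m/r\le\sqrt{(m/r)\ln m}$. With constants depending only on $d$, we also have $\lambda=O(\ln m)$ and $H=O\big(\ln m+\sqrt{(m/r)\ln m}\big)$. This proves the upper bound, and Theorem 2 gives the final assertion. □

## 6. Two Resources

In Theorem 2, the third resource advances through the scenarios while the other two record a position in the tree. With two resources, only one is left to record a position. The value function is monotone in that single coordinate, so polynomially many thresholds describe it well enough. The next lemma makes this precise. We write loads as $(x,y)$.

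**Lemma 6.** *Let $d=2$ and $I'\subseteq I$. For $i\in I'$, let $g_i$ be nonincreasing with $0\le g_i\le f_i$. Suppose there are numbers $\beta_i>0$, taking at most $m$ distinct values, such that*

$$
g_i(x,y)=0\ \text{ for }y>\beta_i,\qquad\mathbb P(c_{i2}>\beta_i/2)\ge1/4 .
$$

*Let $W$ be the maximum of $\mathbb E\sum_tg_{i_t}(\mathbf z_t)$ over policies that use activities from $I'$. Then $W\le C(\ln m)V_1$ for an absolute constant $C$.*

*Proof.* Call a draw of activity $i$ *heavy* if $c_{i2}>\beta_i/2$. We proceed in four steps.

*Step 1: A short horizon.* Attempts with $y>\beta_i$ earn nothing and can be simulated. We may therefore take an optimal policy that attempts $i$ only when $y\le\beta_i$. Among the activities with a given value of $\beta_i$, this policy makes at most two heavy draws, and hence at most eight attempts in expectation.

Set $T=16m$. The policy makes more than $T$ attempts with probability at most $1/2$, and its conditional expected reward after step $T$ is at most $W$. Its first $T$ steps thus earn at least $W/2$ in expectation.

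*Step 2: Rounding the second load down.* Let

$$
\mathcal Y=\{j\beta_i/T:\ i\in I',\ j=0,\dots,2T\},
$$

and let $[y]$ denote the largest element of $\mathcal Y$ that is at most $y$. Consider a dynamic program with at most $T$ steps and states $(x,\hat y)\in\mathbb R_+\times\mathcal Y$. In each state we may stop, or choose any $i\in I'$ with $\beta_i\ge\hat y$, even one chosen before. Choosing $i$ earns $g_i(x,\hat y)$ and moves the state to $(x+c_{i1},[\hat y+c_{i2}])$, using a fresh draw of $\mathbf c_i$.

Let $U_t(x,\hat y)$ be the optimal remaining value after $t$ steps. Then $0\le U_t\le TV_1$. The rounded load never exceeds the true load, so the truncated policy of Step 1 is feasible for this program and earns no less in it. Hence $U_0(0,0)\ge W/2$.

*Step 3: Rounding the first load up.* Let $A_t$ be the finite set of sums of $t$ numbers, each taken from the support of some $c_{i1}$. For $t=1,\dots,T$ and $\hat y\in\mathcal Y$, partition $A_t$ according to the value of $\lfloor TU_t(x,\hat y)/V_1\rfloor$. Represent each part by its largest element. Let $\mathcal X$ consist of zero and all these representatives. Then

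$$
|\mathcal Y|\le2mT+1,\qquad|\mathcal X|\le1+T(T^2+1)|\mathcal Y|=O(m^5).
$$

Generate a run as follows. Start from $(\hat x_1,\hat y_1)=(0,0)$. At step $t$, take an action that is optimal for $U_{t-1}(\hat x_t,\hat y_t)$. If it chooses an activity and the draw is $(c_1,c_2)$, set $\hat y_{t+1}=[\hat y_t+c_2]$. Let $\hat x_{t+1}$ be the representative of $\hat x_t+c_1\in A_t$ in the partition for $t$ and $\hat y_{t+1}$.

Each replacement by a representative lowers the remaining value by at most $V_1/T$. Summing the optimality equations along the run gives

$$
\mathbb E\sum_tg_{i_t}(\hat x_t,\hat y_t)\ge U_0(0,0)-V_1\ge W/2-V_1. \tag{8}
$$

Let $(x_t,y_t)$ be the unrounded load of this run. Then $x_t\le\hat x_t$, and $\hat y_t$ is nondecreasing in $t$. If step $t$ chooses an activity and $\beta=\beta_{i_t}$, two further facts hold.

(i) We have $y_t\le2\beta$. Indeed, $\hat y_s\le\beta$ for all $s\le t$, and $\mathcal Y$ contains every multiple of $\beta/T$ in $[0,2\beta]$. Each earlier rounding of the second load therefore lost less than $\beta/T$.

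(ii) A heavy draw at step $t$ raises $\hat y$ by at least $\beta/4$. Indeed, the interval $[\hat y_t+\beta/4,\hat y_t+\beta/2]$ lies in $[0,2\beta]$ and contains a multiple of $\beta/T$.

*Step 4: Extracting a list.* For $\theta\in\mathcal Y$, let $\nu(\theta)$ be the number of steps $s$ with $\hat y_s\le\theta$ and $\beta_{i_s}\ge\theta/2$. By (ii), a heavy draw at such a step raises $\hat y$ by a positive amount of at least $\theta/8$. At most nine of these steps can therefore be heavy. Each is heavy with conditional probability at least $1/4$.

Set $\delta=1/\big(T(|\mathcal X|+2|\mathcal Y|)\big)$ and $\ell=\ln(1/\delta)=O(\ln m)$. Apply Lemma 3 to the indicators of these heavy draws, and apply (4) to the unrounded loads. With probability at least $1-1/T$, all of the following hold:

$$
\Lambda_1(\theta)\le4+2\ell\ \ (\theta\in\mathcal X),\qquad
\Lambda_2(\theta)\le4+2\ell\ \ (\theta\in\mathcal Y),\qquad
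\nu(\theta)\le72+8\ell\ \ (\theta\in\mathcal Y). \tag{9}
$$

Fix a sample path satisfying (9). Give step $t$ the weight $g_{i_t}(\hat x_t,\hat y_t)$ and the cap $(\hat x_t,\hat y_t)$. The inequality required by Lemma 4 holds because $g_{i_t}\le f_{i_t}$ and $g_{i_t}$ is nonincreasing. We bound the congestion in four parts.

- Every $s<t$ has $x_s\le\hat x_t$, so the first resource contributes at most $\Lambda_1(\hat x_t)$.
- For the second resource, steps $s<t$ with $y_s\le\hat y_t$ contribute at most $\Lambda_2(\hat y_t)$.
- A step $s<t$ with $y_s>\hat y_t$ has $\beta_{i_s}>\hat y_t/2$ by (i). Such steps number at most $\nu(\hat y_t)$, and each contributes at most 1 for the second resource.
- A step $s<t$ with $i_s=i_t$ has $\beta_{i_s}\ge\hat y_t$. Such steps also number at most $\nu(\hat y_t)$.

The congestion is thus at most $H=152+20\ell$, and Lemma 4 bounds the total weight of the path by $4HV_1$. Every path has total weight at most $TV_1$, and (9) fails with probability at most $1/T$. The left-hand side of (8) is therefore at most $(4H+1)V_1$. We conclude that $W\le(8H+4)V_1$. □

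**Theorem 4.** *There is an absolute constant $C$ such that $G_2(m,r)\le C\ln m$. In particular, for fixed $\alpha>0$ and $r\le m^{1-\alpha}$, we have $G_2(m,r)=\Theta(\log m)$.*

*Proof.* Because the supports are finite, we can raise all budgets slightly without changing which sums of consumptions fit. We may therefore assume that all budgets are positive.

For $k\in\{1,2\}$, say that a pair $(i,\omega)$ has *type $k$* if $\mathbb P(c_{ik}>b_k^\omega/2)\ge1/4$. A pair may have both types. A pair with neither has *type 0*, and then $\mathbb P(\mathbf c_i\le\mathbf b^\omega/2)\ge1/2$. We bound the contribution of each type to the value of an optimal policy.

For type 2, let $I'$ be the set of activities that belong to a pair of that type. Let $g_i$ be the part of (1) that comes from these pairs, and let $\beta_i$ be the largest $b_2^\omega$ among them. The hypotheses of Lemma 6 hold. Activities outside $I'$ can be simulated, so type 2 contributes $O(\ln m)V_1$. Exchanging the resources gives the same bound for type 1.

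For type 0, apply Lemma 5 with $\varepsilon=1/2$. Steps that are not early contribute at most $V_\infty/2$. Consider an early step $t$ and a scenario $\omega$ such that $\mathbf z_t\le\mathbf b^\omega$ and $(i_t,\omega)$ has type 0. This pair contributes at most $a_{i_t}q^\omega$. Its summand in (1) is at least $\frac12a_{i_t}q^\omega\mathbf 1\{\mathbf z\le\mathbf b^\omega/2\}$, and by (5) the cap $\mathbf b^\omega/2$ has congestion at most $4\lambda$. By Lemma 4, all such pairs together contribute at most $32\lambda V_1$ on every sample path.

Adding these bounds gives

$$
V_\infty\le V_\infty/2+32\lambda V_1+O(\ln m)V_1 .
$$

Since $\lambda=O(\ln m)$ and $V_1\le V_r$, the upper bound follows. Theorem 1 gives the final assertion. □

## 7. Conclusions

We have determined how far an optimal priority list can be improved by revision, for a knapsack with deterministic nonnegative profits, independent consumptions, and an independent hidden budget. With $m$ budget scenarios, the worst-case factor is bounded for one resource, is logarithmic in $m$ for two, and is asymptotically $m$ for any fixed larger number. With at most $m^{1-\alpha}$ lists, for fixed $\alpha>0$, the factor remains logarithmic for two resources. For three or more, it is asymptotically divided by the number of lists.

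The proofs also locate the source of the linear loss. It comes from attempts that are very likely to overrun a budget that is still possible. For fixed $d$ and $\varepsilon$, all other profit is at most $\varepsilon V_\infty+O(\log m)V_1$.

These are worst-case results. The examples use consumptions, profits, and probabilities of widely different magnitudes. The upper bounds show that a good list exists, but they do not give a polynomial-time algorithm for finding one. The leading constant for two resources remains open.

## References

Alemán Espinosa D, Swamy C (2024) Approximation algorithms for correlated knapsack orienteering. *Proc. APPROX 2024*. arXiv:2408.16566.

Bansal N, Nagarajan V (2015) On the adaptivity gap of stochastic orienteering. *Math. Programming* 154:145–172.

Barak Z, Talgam-Cohen I (2026) Stochastic knapsack: Semi-adaptivity gaps and improved approximation. Preprint, arXiv:2602.24042.

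Dean BC, Goemans MX, Vondrák J (2005) Adaptivity and approximation for stochastic packing problems. *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, 395–404.

Dean BC, Goemans MX, Vondrák J (2008) Approximating the stochastic knapsack problem: The benefit of adaptivity. *Math. Oper. Res.* 33(4):945–964.

Disser Y, Klimm M, Megow N, Stiller S (2017) Packing a knapsack of unknown capacity. *SIAM J. Discrete Math.* 31(3):1477–1497.

Gupta A, Krishnaswamy R, Molinaro M, Ravi R (2011) Approximation algorithms for correlated knapsacks and non-martingale bandits. *Proc. 52nd IEEE Sympos. Foundations of Computer Science*. arXiv:1102.3749.

Gupta A, Krishnaswamy R, Nagarajan V, Ravi R (2015) Running errands in time: Approximation algorithms for stochastic orienteering. *Math. Oper. Res.* 40(1):56–79.

Halman N, Klabjan D, Mostagir M, Orlin J, Simchi-Levi D (2009) A fully polynomial-time approximation scheme for single-item stochastic inventory control with discrete demand. *Math. Oper. Res.* 34(3):674–685.

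Koç A, Morton DP (2015) Prioritization via stochastic optimization. *Management Sci.* 61(3):586–603.
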